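# Zeno++ under Pure Staleness: Near-Tight Rates for Smooth Convex Problems with Exact Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeno++ rescales each incoming gradient and accepts it if its cosine with a validation gradient reaches a threshold $c\in(0,1)$. Its guarantees for non-convex problems do not depend on how stale the workers are. We show that on convex problems staleness has a polynomial price, and we determine its exponent. Consider an $L$-smooth convex objective of unrestricted dimension, with initial distance $R$ to a minimizer. Suppose that all gradients are exact, the test has no slack, the validation gradient is refreshed every $k$ updates, and the learning rate is $\gamma\le c/(kL)$. After $T\ge 1/(\gamma L)$ accepted updates from $m$ honest workers, the worst-case error is

$$\frac{R^2}{\gamma T}\,\bigl(1+\gamma L\min\{m,T\}\bigr)^{1-c},$$

up to a factor polylogarithmic in $\gamma L\min\{m,T\}$, with constants depending on $c$. When $m\ge T$, delays alone are therefore as harmful as arbitrary Byzantine workers, up to that factor. The lower bound constructs an objective on which honest workers compute, early in the run, the directions that an attacker would want to send later.

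## 1. Introduction

An asynchronous parameter server receives two kinds of questionable gradients: Byzantine ones, which are arbitrary, and stale ones, which were correct for an earlier model. Zeno++ (Xie et al., 2020) handles both with one test. The server rescales the candidate to the norm of its own validation gradient and checks their inner product. It needs neither identities nor timestamps.

Xie et al. give error bounds for Polyak–Łojasiewicz (PL) objectives and for stationary points of smooth objectives. Neither bound involves the number of workers or their delays. We ask whether this independence extends to convex objectives, where gradient descent has error $O(R^2/(\gamma T))$.

There are three reasons to expect honest stale gradients to be much milder than Byzantine ones:

- **They are real gradients.** By convexity, a short step against a gradient, taken where it was computed, brings a suboptimal model closer to every minimizer.
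- **Their origin was filtered too.** A worker computes only at models reached through accepted updates, and each of these turns away from the validation gradient by a limited angle.
- **They are used once.** Only $m$ gradients are in flight at any time.

We show that only the third reason matters for the exponent. In the noise-free setting described in the abstract, our contributions are:

- We construct a convex objective and a schedule of $m$ honest workers, with no rejected message, that multiply the error bound by $(1+\gamma L\min\{m,T\})^{1-c}$, up to logarithms.
- We prove a matching upper bound without logarithms. It also allows $B$ accepted Byzantine updates, with $m+B$ in place of $m$.
- We identify the mechanism. The squared distance to the minimizer can grow by the same factor, although the loss decreases from each refresh to the next.

## 2. Related Work

Validation at the server was used for synchronous training in Zeno (Xie et al., 2019) and FLTrust (Cao et al., 2021), and for asynchronous training in Zeno++ and AFLGuard (Fang et al., 2022). Later work improves the statistical error (Liu et al., 2023) and the weighting of workers (Molodtsov et al., 2025). To our knowledge, no earlier result determines how the rate of such a filter depends on honest staleness.

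Two other lines of work are close to ours. They differ as follows.

- **Delayed gradients without validation.** Arjevani et al. (2020) give tight bounds, linear in a fixed delay, for quadratics. Mishchenko et al. (2022) and Koloskova et al. (2022) replace the maximum delay by the number of workers, and we borrow their device of counting gradients in flight. Recent work controls stragglers by clipping (Erickson & Johansson, 2026) and fast Byzantine workers by throttling (Otsuka et al., 2026). These analyses do not cover the combination of an angle test and rescaling, which produces our fractional power of $m$.
- **Gradients with relative error.** Here an adversary chooses any direction near the current gradient (Polyak, 1987). Tight bounds are known for strongly convex functions (de Klerk et al., 2017), and for one-step bounds on the gradient norm in terms of the initial gap (Vernimmen & Glineur, 2025; Zhao, 2026). Vasin et al. (2025) treat convex objectives by adding a regularizer. Our lower bound gives the adversary much less freedom: every direction must be the gradient of the same objective at an earlier iterate.

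Our construction uses two standard tools: maxima of affine functions (Nemirovski & Yudin, 1983) and local smoothing by infimal convolution (Moreau, 1965; Guzmán & Nemirovski, 2015). The change of variables in Lemma 1 comes from smooth convex interpolation (Taylor et al., 2017).

## 3. Model

We minimize $F:\mathbb R^d\to\mathbb R$ with Zeno++. As in Xie et al. (2020), the index $t$ counts accepted updates. The server holds a model $x_t$ and a validation gradient $v_t$. On receiving $\tilde g\ne0$, it forms $g=\|v_t\|\,\tilde g/\|\tilde g\|$. If

$$\gamma\langle v_t,g\rangle-\rho\|g\|^2\ge-\gamma\epsilon,$$

it sets $x_{t+1}=x_t-\gamma g$. We assume $0<\rho<\gamma$ and write $c=\rho/\gamma$. For $\epsilon=0$ and $v_t\neq 0$, the test says that the angle between $\tilde g$ and $v_t$ is at most $\arccos c$. A positive slack $\epsilon$ only makes it more permissive.

**Definition 1 (Threat model).** There are $m$ honest workers. Each pulls a model $x_\tau$, pushes $\nabla F(x_\tau)$, and pulls again only after its message has been processed. A scheduler chooses when the workers pull and when their messages arrive. In addition, up to $B$ accepted updates may be Byzantine, that is, arbitrary vectors that pass the test.

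Let $\tau_t\le t$ be the index of the model used for an honest update $t$. Each worker has one gradient in flight, so

$$\#\{\text{honest } t:\ \tau_t\le s<t\}\le m\qquad\text{for every } s. \tag{1}$$

Conversely, any choice of $\tau_0,\dots,\tau_{m-1}$ can be scheduled by giving each update its own worker.

| Notation | Description |
|---|---|
| $m$, $B$ | Number of honest workers, number of accepted Byzantine updates |
| $T$ | Number of accepted updates |
| $W$ | $\min\{m+B,T\}$ |
| $\gamma$, $c$ | Learning rate, cosine threshold $\rho/\gamma$ |
| $k$ | Refresh period; the $k$ updates between refreshes form a *round* |
| $C$, $O(\cdot)$, $\Omega(\cdot)$ | Constants depend only on $c$ |

## 4. Methodology

We first describe an attack that may choose its directions freely. We then explain how honest workers can be made to supply those directions. The appendix gives the details.

### 4.1 Drift with free directions

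Consider $\sum_j\alpha^j(x_j)_+$ with $\alpha$ slightly below 1. In phase $i$, the attack brings coordinate $i$ down to zero and inflates the coordinates far ahead of it. After the phase, the model is a shifted copy of itself, larger by a factor $\lambda>1$, and the gradient is smaller by a factor $\alpha$. Each phase thus takes $\lambda/\alpha$ times longer than the last.

We take $\alpha\approx e^{-(1+c)\delta/2}$ and $\lambda\approx e^{(1-c)\delta/2}$ for a small $\delta$. The direction of each phase then has cosine about $c$ with the gradient, and the squared distance to the minimizer grows like $(\text{time})^{1-c}$.

The attack uses only polylogarithmically many directions. They are obtained from the gradients by an all-pass filter, so their pairwise inner products are non-negative.

### 4.2 Drift with stale gradients

A stale step can carry the model into a steeper affine piece of the objective. We nest $n$ such pieces, each 20 times narrower than the last, in a gadget called a *tower*. Consecutive gradients in a tower differ by a small angle, so the test is always passed. Their norms grow geometrically. After $n$ levels the original slope is negligible, and the gradient points in a prescribed direction. Workers pull the model there, and the path then leaves the tower.

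The schedule has three stages:

1. **Collect.** The model passes through one tower for each attack direction. This takes polylogarithmic time, measured in units of $1/(\gamma L)$ updates.
2. **Deliver.** The collected gradients arrive in the order required by Section 4.1. Rescaling removes their large norms. The non-negative inner products ensure that the model never re-enters a tower.
3. **Recover.** Once the collected gradients are used up, the server runs ordinary gradient descent, but from an inflated distance.

## 5. Theoretical Guarantees

**Assumption 1.** $F$ is convex and has an $L$-Lipschitz gradient. It has a minimizer $x_*$ with $\|x_0-x_*\|\le R$.

**Assumption 2 (Exact lazy validation).** $v_t=\nabla F(x_{k\lfloor t/k\rfloor})$.

### 5.1 Main Results

We begin with the upper bound.

**Theorem 1.** Let Assumptions 1 and 2 hold, with $\epsilon=0$, $k\gamma L\le c$ and $\gamma LT\ge1$. For every schedule with $m$ honest workers and at most $B$ accepted Byzantine updates,

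$$\max_{t\le T}\|x_t-x_*\|^2\le CR^2(1+\gamma LW)^{1-c},\qquad F(x_T)-F(x_*)\le\frac{CR^2}{\gamma T}(1+\gamma LW)^{1-c}.$$

Our main result is that honest workers alone attain both bounds, up to logarithms.

**Theorem 2.** Fix $c\in(0,1)$ and let $B=0$. Take any $L,R,\gamma>0$, any $\epsilon\ge0$, and any positive integers $k,m,T$ with $k\gamma L\le1\le\gamma LT$. Put $Z=\gamma LW$. There are an instance satisfying Assumptions 1 and 2, in dimension $O(\log^5(3+Z))$ and with a unique minimizer, and a schedule of $m$ honest workers such that

$$\|x_T-x_*\|^2\ge\frac{R^2(1+Z)^{1-c}}{C\log^C(3+Z)},\qquad F(x_T)-F(x_*)\ge\frac{R^2}{\gamma T}\cdot\frac{(1+Z)^{1-c}}{C\log^C(3+Z)}.$$

In this schedule no message is rejected, and every delay is less than $W$.

**Remark 1.** Take $\epsilon=0$ and $\gamma=c/(kL)$, with $\gamma LT\ge1$. Up to logarithms, the worst-case error with honest workers is $LR^2k^cm^{1-c}/T$ for $k\le m\le T$, and $LR^2(k/T)^c$ for $m\ge T$. The second expression is also the bound of Theorem 1 when every update is Byzantine. The choice $k=m$ suggested by Xie et al. makes the extra factor constant, but at this learning rate the error is then of order $mLR^2/T$.

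**Remark 2.** Theorem 1 uses $m$ only through (1), which also holds when all delays are at most $m$. Both theorems therefore remain true with a bound on the delay in place of the number of workers.

**Remark 3.** The per-round descent inequality (3) below needs only smoothness and holds for all delays. This explains why PL and stationarity bounds do not see staleness. Convex bounds also depend on the distance to the minimizer, and the test does not keep this distance bounded.

**Remark 4.** The theorems concern the update rule of Zeno++, not all servers. A server with exact validation gradients could simply step along them. We use exact gradients to show that the slowdown persists in the most favorable case for the filter. Theorem 1 does not cover noise or $\epsilon>0$, and it does not bound the number of rejected messages.

## 6. Conclusion

For smooth convex problems with exact gradients, zero slack and $k\gamma L\le c$, we determined the worst-case cost of staleness in Zeno++ up to logarithms. With at least as many workers as updates, it matches the cost of Byzantine failures. Our construction relies on rescaling, and the corresponding exponent for filters that do not rescale remains open. We also do not know whether the logarithms in Theorem 2 can be removed.

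## References

- Arjevani, Y., Shamir, O., and Srebro, N. A tight convergence analysis for stochastic gradient descent with delayed updates. *ALT*, 2020.
- Cao, X., Fang, M., Liu, J., and Gong, N. Z. FLTrust: Byzantine-robust federated learning via trust bootstrapping. *NDSS*, 2021.
- de Klerk, E., Glineur, F., and Taylor, A. B. On the worst-case complexity of the gradient method with exact line search for smooth strongly convex functions. *Optimization Letters*, 2017.
- Erickson, S. and Johansson, M. Clipping makes distributed and federated asynchronous SGD robust to stragglers. arXiv:2606.13287, 2026.
- Fang, M., Liu, J., Gong, N. Z., and Bentley, E. S. AFLGuard: Byzantine-robust asynchronous federated learning. *ACSAC*, 2022.
- Guzmán, C. and Nemirovski, A. On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity*, 2015.
- Koloskova, A., Stich, S. U., and Jaggi, M. Sharper convergence guarantees for asynchronous SGD for distributed and federated learning. *NeurIPS*, 2022.
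- Liu, W., et al. High dimensional distributed gradient descent with arbitrary number of Byzantine attackers. arXiv:2307.13352, 2023.
- Mishchenko, K., Bach, F., Even, M., and Woodworth, B. Asynchronous SGD beats minibatch SGD under arbitrary delays. *NeurIPS*, 2022.
- Molodtsov, G., et al. Bant: Byzantine antidote via trial function and trust scores. arXiv:2505.07614, 2025.
- Moreau, J.-J. Proximité et dualité dans un espace hilbertien. *Bulletin de la SMF*, 1965.
- Nemirovski, A. and Yudin, D. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- Otsuka, K., Meyer, M., Takezawa, Y., Yamada, M., and Koloskova, A. Robustifying asynchronous SGD via soft throttling. arXiv:2609.39357, 2026.
- Polyak, B. T. *Introduction to Optimization*. Optimization Software, 1987.
- Taylor, A. B., Hendrickx, J. M., and Glineur, F. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Mathematical Programming*, 2017.
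- Vasin, A., et al. On solving minimization and min-max problems by first-order methods with relative error in gradients. arXiv:2503.06628, 2025.
- Vernimmen, P. and Glineur, F. Worst-case convergence analysis of relatively inexact gradient descent on smooth convex functions. arXiv:2506.17145, 2025.
- Xie, C., Koyejo, O., and Gupta, I. Zeno: Distributed stochastic gradient descent with suspicion-based fault-tolerance. *ICML*, 2019.
- Xie, C., Koyejo, O., and Gupta, I. Zeno++: Robust fully asynchronous SGD. *ICML*, 2020.
- Zhao, J. A two-dimensional extremizer for relatively inexact gradient descent. arXiv:2610.00156, 2026.

# Appendix

## A. Proofs

### A.1 Proof of Theorem 1

Normalize $L=1$, $x_*=0$ and $F(x_*)=0$. Write $h=k\gamma\le c$, $X_j=x_{jk}$, $F_j=F(X_j)$, $\nabla_j=\nabla F(X_j)$ and $G_j=\|\nabla_j\|$.

For $1\le i\le k$ we have $x_{jk+i}=X_j-i\gamma g$, where $g$ is an average of accepted updates. Hence

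$$\|g\|\le G_j,\qquad\langle g,\nabla_j\rangle\ge cG_j^2. \tag{2}$$

Smoothness and $i\gamma\le c$ give

$$F(x_{jk+i})\le F_j-\tfrac c2\,i\gamma G_j^2. \tag{3}$$

In particular, $\sum_jhG_j^2\le R^2/c$ over complete rounds, and $G_j^2\le2F_j\le R^2$.

We first bound the distance using only (2).

**Lemma 1.** For all $t\le T$, we have $\|x_t\|^2\le CR^2(1+\gamma t)^{1-c}$.

*Proof.* Set $s=\sqrt{1-c^2}$, $\omega=c/(1+s)$ and $\beta=h/(2\omega)\le1$. Then $\omega^{-1}+\omega=2/c$ and $\omega^{-1}-\omega=2s/c$.

Let $Y_j=X_j-\beta\nabla_j$ and $f_j=F_j-\frac\beta2G_j^2$. For a complete round $j$ with average update $g$, put

$$w=\frac{\nabla_j+\nabla_{j+1}}2,\qquad z=\frac{\nabla_j-\nabla_{j+1}}2,\qquad p=\frac{Y_j-Y_{j+1}}h=g-\frac z\omega.$$

Since $\beta\le 1$, convexity and smoothness give the standard inequality

$$F(x)\ge F(x')+\langle\nabla F(x'),x-x'\rangle+\tfrac\beta2\|\nabla F(x)-\nabla F(x')\|^2.$$

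Applying it to $X_j$ and $X_{j+1}$ in both orders yields

$$f_j-f_{j+1}\ge h\langle\nabla_{j+1},p\rangle,\qquad\langle p,z\rangle\ge0.$$

By (2), $\langle g-\nabla_j/\omega,\ g-\omega\nabla_j\rangle\le0$. In the new variables this reads

$$\langle p-w/\omega,\ p-\omega w+(2s/c)z\rangle\le0.$$

Expanding and using $s\ge1-c$, we obtain

$$\begin{aligned}\tfrac c2\|p-w\|^2&\le(1-c)\langle p,w\rangle-s\langle p,z\rangle+\tfrac s\omega\langle w,z\rangle\\&\le(1-c)\langle p,\nabla_{j+1}\rangle+\tfrac s{4\omega}(G_j^2-G_{j+1}^2).\end{aligned}$$

Thus $\Phi_j=f_j+\frac{hs}{4\omega(1-c)}G_j^2$ satisfies $F_j\le\Phi_j\le F_j+CG_j^2$ and

$$\Phi_j-\Phi_{j+1}\ge\frac{ch}{2(1-c)}\|p-w\|^2. \tag{4}$$

Each of $\|p\|$, $G_{j+1}$, $\|Y_j-X_j\|$ and $\|Y_j-X_{j+1}\|$ is $O(G_j)$, and $F_{j+1}\ge F_j-G_j^2$. Convexity, in the form $\langle\nabla_i,X_i\rangle\ge F_i$, therefore gives $\langle w,Y_j\rangle\ge\Phi_j-CG_j^2$. Consequently,

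$$\|Y_{j+1}\|^2\le\|Y_j\|^2-2h\Phi_j+2h\|p-w\|\,\|Y_j\|+ChG_j^2. \tag{5}$$

Let $\theta_j=1+jh$, $A_0=\theta_1^c$ and $A_{j+1}=A_j+ch\theta_{j+1}^{c-1}$. By concavity of $\theta^c$ and convexity of $\theta^{c-1}$,

$$A_j\ge\theta_{j+1}^c\ge\theta_j^c,\qquad\theta_j^{c-1}-\theta_{j+1}^{c-1}\ge(1-c)h\theta_{j+1}^{c-2}.$$

Define $E_j=A_j\Phi_j+\frac c2\theta_j^{c-1}\|Y_j\|^2$. With $\theta=\theta_{j+1}$, inequalities (4) and (5) give

$$E_{j+1}-E_j\le-\frac{ch\,\theta^c}{2(1-c)}\Bigl(\|p-w\|-\frac{1-c}\theta\|Y_j\|\Bigr)^2+ChG_j^2.$$

Summing gives $E_j\le CR^2$, so $\|Y_j\|^2\le CR^2\theta_j^{1-c}$. Every iterate in round $j$ lies within $2G_j\le2R$ of $Y_j$. ∎

We now show that the drift essentially stops after $m+B$ updates. Let $\bar r(a)=\max_{t\le\min\{a,T\}}\|x_t\|$.

For $jk\le\min\{a,T\}$, convexity gives $G_j\ge F_j/\bar r(a)$. By (3), each complete round up to that time increases $1/F_j$ by at least $ch/(2\bar r(a)^2)$. Hence

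$$F_j\le\frac{2\bar r(a)^2}{c\gamma jk}\qquad(k\le jk\le\min\{a,T\}). \tag{6}$$

Let $a$ be a multiple of $2k$ with $m+B\le a\le T$, and write $\ell_t=\|x_{t+1}-x_t\|$. All sums below are restricted to $t<T$. By (3) and (6),

$$Q:=\sum_{t\ge a/2}\ell_t^2\le\frac{2\gamma}cF(x_{a/2})\le\frac{C\bar r(a)^2}a.$$

If $u_t$ is the unit direction of update $t$, then

$$\|x_{t+1}\|^2-\|x_t\|^2=-2\ell_t\langle u_t,x_t\rangle+\ell_t^2.$$

We split the updates $t\in[a,2a)$ into two groups.

- **Byzantine updates, and honest ones with $\tau_t<a/2$.** By (1), there are at most $m+B$ of them. Their inner-product terms total at most $2\bar r(2a)\sqrt{(m+B)Q}$.
- **The other updates.** Convexity gives $\langle u_t,x_{\tau_t}\rangle\ge0$, so $-\langle u_t,x_t\rangle\le\sum_{\tau_t\le s<t}\ell_s$. Exchanging sums and using (1), their terms total at most
$$2\sum_{a/2\le s<2a}\ell_s\sqrt{mQ}\le2\sqrt{2am}\,Q.$$

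These bounds also hold for partial sums. With $\eta=\sqrt{(m+B)/a}$, we obtain

$$\bar r(2a)^2\le\bar r(a)^2+C\eta\,\bar r(a)\,\bar r(2a),$$

and therefore $\bar r(2a)\le(1+C\eta)\bar r(a)$.

Let $a_0$ be the least multiple of $2k$ that is at least $m+B$. The product of the factors $1+C\eta$ over $a=a_0,2a_0,4a_0,\dots$ is bounded, so $\bar r(T)\le C\bar r(a_0)$. Since $\gamma\min\{a_0,T\}\le\gamma W+2$, Lemma 1 gives the distance bound.

Finally, $\gamma T\ge1$ implies $T\ge k$. The error bound follows from (3) and (6) with $j=\lfloor T/k\rfloor$. ∎

### A.2 Proof of Theorem 2

Write $S=\gamma LT$, so that $S\ge\max\{1,Z\}$.

Suppose first that $Z$ is at most a constant $Z_0(c)$. Take the one-dimensional $L$-smooth Huber function with slope $LR/(4S)$, start at $x_0=R$, and use one worker with no delay. All iterates lie in $[3R/4,R]$, where the gradient is constant. Thus $F(x_T)\ge R^2/(8\gamma T)$, which proves the claim in this case.

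From now on, $Z$ is large. Put $\delta=(\log Z)^{-3}$, and call a quantity *moderate* if it is at most $\delta^{-C}$. Let $N$ be an integer in $[\frac12\delta^{-4/3},\delta^{-4/3}]$. All bounds below are uniform over this range, and we fix $N$ in Step 6.

#### Step 1. Following a polygonal path

The *tube* of a segment or path is the set of points within distance 1 of it.

**Definition 2 (Route).** A polygonal path is a *route* for a convex function $f$ if every segment, traversed in direction $-u$, satisfies the following two conditions.

- **(R1)** In its tube, every subgradient of $f$ is nonzero and makes an angle at most $\arccos c$ with $u$.
- **(R2)** There is a vertex, at or before the start of the segment, within distance 1 of which every subgradient is a positive multiple of $u$.

The vectors allowed by (R1) form a convex set. Also, (R1) implies that $f$ decreases along the segment at a rate of at least $c$ times the least subgradient norm.

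**Lemma 2.** Let $f$ be convex and $\Gamma$-Lipschitz. Consider a route with $K$ segments of lengths $s_i$, in whose tubes the subgradient norms are at least $g_i>0$. Set

$$\Lambda=2(K+1)\Gamma,\qquad F(x)=\min_y\Bigl\{f(y)+\tfrac\Lambda2\|x-y\|^2\Bigr\}.$$

Run Zeno++ on $F$ from the first vertex, with threshold $c$ and learning rate $\gamma L/\Lambda$. There are indices $\tau_t\le t$ for which all updates are accepted and, after a whole number of rounds, $x_{t_1}$ lies within $1/2$ of the last vertex. Moreover,

$$\gamma Lt_1\le K+\Lambda\sum_is_i/g_i.$$

*Proof.* The Moreau envelope $F$ is convex and $\Lambda$-smooth. It has the same minimizers and minimum value as $f$, and $\nabla F(x)\in\partial f(x-\nabla F(x)/\Lambda)$. Thus $\nabla F(x)$ is a subgradient of $f$ at a point within $\Gamma/\Lambda$ of $x$.

For each segment in turn, use its direction in whole rounds until the distance covered first reaches its length. A round moves the model by at most $k\gamma L\,\Gamma/\Lambda\le\Gamma/\Lambda$. The accumulated overshoot is therefore at most $K\Gamma/\Lambda$, and this plus $\Gamma/\Lambda$ equals $1/2$.

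By (R1), the direction passes the test in each round. By (R2), it is a positive multiple of the gradient at an iterate already reached. Segment $i$ takes at most $1+\Lambda s_i/(k\gamma Lg_i)$ rounds, and $k\gamma L\le1$. ∎

#### Step 2. The drift directions

We work in $\ell_2$, with basis $e_0,e_1,\dots$ and right shift $U$, and identify sequences with power series. Set

$$\bar c=c+\delta^{1/3},\qquad\alpha=e^{-(1+\bar c)\delta/2},\qquad\lambda=e^{(1-\bar c)\delta/2},$$

$$V(z)=\frac1{1-\alpha z},\qquad P(z)=\frac{V(z)}{1-z/\lambda},\qquad M(z)=(1-\lambda z)P(z).$$

Then $\lambda/\alpha=e^\delta$, $\alpha\lambda=e^{-\bar c\delta}$ and $\|V\|^2=\Theta(1/\delta)$.

The coefficients

$$P_l=\sum_{j=0}^l\alpha^j\lambda^{j-l}=\frac{\lambda^{-l-1}-\alpha^{l+1}}{\lambda^{-1}-\alpha}$$

are unimodal in $l$, with $P_0=1$. They satisfy

$$\max\{\lambda^{-l},(l+1)\alpha^l\}\le P_l\le(l+1)\lambda^{-l}.$$

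In particular, $\|P\|$ is moderate and $\|P\|=\Omega(\delta^{-3/2})$.

On the unit circle, $|1-\lambda z|=\lambda|1-z/\lambda|$. By Parseval's identity, $\|M\|=\lambda\|V\|$, and the unit vectors $\xi_i=U^iM/\|M\|$ satisfy

$$\langle\xi_i,\xi_j\rangle=\alpha^{|i-j|}. \tag{7}$$

Since $\langle M,V\rangle=M(\alpha)$, we also have

$$\frac{\langle\xi_i,U^iV\rangle}{\|V\|}=\frac{1-\alpha\lambda}{\lambda-\alpha}=\frac{\sinh(\bar c\delta/2)}{\sinh(\delta/2)}=:c_*=\bar c-O(\delta^2). \tag{8}$$

Let

$$J=\Bigl\lceil\frac{3\log(1/\delta)}{c\delta}\Bigr\rceil,\qquad\iota=\delta^2\lambda^{-J},\qquad\mu=\frac{\lambda^{-J}}{10(N+J+1)}.$$

Both $1/\iota$ and $1/\mu$ are moderate, and $\alpha^J\le\delta\iota$. By comparing interval lengths, we can choose $\kappa\in[\lambda^{-J}/4,\lambda^{-J}/2]$ at distance at least $\mu$ from each of $P_0,\dots,P_{N+J}$.

By unimodality, $\{j:P_j>\kappa\}=\{0,\dots,J_1\}$ for some $J_1\ge J$. Also $J_1<N$, since $\lambda^N=\exp(\Omega(\delta^{-1/3}))$ exceeds every moderate quantity. Define

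$$V'=\sum_{j\le J_1}\alpha^je_j,\qquad b=\frac{V'}{\|V'\|},\qquad u_i=\xi_i+\iota b\quad(0\le i<N).$$

We have $\bigl\|b-V/\|V\|\bigr\|\le2\alpha^J$ and $\langle\xi_i,V\rangle/\|V\|=c_*\alpha^i$. Hence

$$\iota/4\le\cos\angle(u_i,b)\le(1+c)/2. \tag{9}$$

The part of $b$ on coordinates $j\ge i$ has norm at most $\alpha^i$, so $|\langle\xi_i,b\rangle|\le\alpha^i$. Let $\xi_i^\perp$ be the component of $\xi_i$ orthogonal to $b$. By (7),

$$\langle\xi_i^\perp,\xi_j^\perp\rangle\ge\alpha^{|i-j|}-\alpha^{i+j}\ge0. \tag{10}$$

#### Step 3. The towers

Let $\nu_0=\frac15\arccos c$, and let $n=O(\log(1/\delta))$ be the least integer with $(1+\nu_0^2)^{n/2}\ge4/\iota$. We build one tower for each $0\le i<N$, suppressing the index $i$ where possible. Set

$$w_0=\bigl(\|V'\|+2(N-1-i)+1\bigr)b,\qquad w_n=\frac{\|w_0\|}{\langle u_i,b\rangle}u_i.$$

Choose $\nu$ so that $(1+\nu^2)^{n/2}=\|w_n\|/\|w_0\|$. By (9), $\nu\le\nu_0$ and $\nu^2=\Omega(1/n)$.

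Adjoin a private space $\mathbb R^{n-1}$ for this tower, orthogonal to everything else. In its sum with the line spanned by $\xi_i^\perp$, choose orthogonal vectors $\Delta_1,\dots,\Delta_n$ with

$$\|\Delta_l\|=\nu(1+\nu^2)^{(l-1)/2}\|w_0\|,\qquad\sum_l\Delta_l=w_n-w_0.$$

This is possible because the prescribed squared norms sum to $\|w_n-w_0\|^2$. Put $w_l=w_0+\Delta_1+\dots+\Delta_l$, so that $\|\Delta_l\|=\nu\|w_{l-1}\|$.

Each $\Delta_l$ is a positive multiple of $\xi_i^\perp$ plus a private vector. By (10), any two of these vectors, from any towers, have a non-negative inner product. All of them are orthogonal to $b$.

Let $\Gamma_1$ be twice the largest $\|w_n\|$ over all towers, and let $a_l=20^{n+1-l}\Gamma_1$ for $1\le l\le n$. These numbers are moderate.

A tower starts at a point $p$, specified in Step 4. Its path consists of $n$ *inward* segments followed by $n$ *outward* segments, with displacements

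$$-\frac{3a_l}{2\|\Delta_l\|^2}(w_{l-1}+2\Delta_l)\quad(l=1,\dots,n),\qquad-\frac{3a_l}{\|\Delta_l\|^2}w_l\quad(l=n,\dots,1).$$

Its length is bounded by a moderate number $D_1$, common to all towers. Set $a_0=20\bigl(a_1+\Gamma_1(ND_1+1)\bigr)$. Define

$$\zeta_0(x)=\langle b,x-p\rangle,\qquad\zeta_l(x)=3a_l+\langle\Delta_l,x-p\rangle\quad(1\le l\le n),$$

$$\phi_{n+1}=0,\qquad\phi_l=\max\{2\zeta_l,\ 0,\ \zeta_l+a_l+\phi_{l+1}\}\quad(0\le l\le n).$$

Each $\phi_l$ is convex, non-negative, and non-decreasing in $\zeta_l,\dots,\zeta_n$. For $l\ge1$, it is $\Gamma_1$-Lipschitz and invariant along $b$, with $\phi_l(p)=6a_l$.

Wherever $\phi_{l+1}\le a_l/2$, level $l$ behaves as follows.

| State | Condition | Local form of $\phi_l$ |
|---|---|---|
| Waiting | $\zeta_l>3a_l/2$ | $2\zeta_l$ |
| Open | $-a_l<\zeta_l<a_l$ | $\zeta_l+a_l+\phi_{l+1}$ |
| Spent | $\zeta_l<-3a_l/2$ | $0$ |

In addition, the piece $0$ is inactive when $\zeta_l>-a_l$, and the piece $2\zeta_l$ is inactive when $\zeta_l<a_l$.

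#### Step 4. The path and the objective

The *collection path* starts at $p_0=rP$, for a scale $r$ chosen below. It passes through towers $0,\dots,N-1$ in order. Before each tower, and after the last, it follows a *connector* of length $4a_0$ in direction $-b$. This determines each tower's starting point $p$. The total length $D$ is moderate and independent of $r$.

The *drift path* then follows the displacements $-\ell_iu_i$ for $0\le i<N$, where $\ell_i=r\lambda^i\|M\|$. Call its vertices $z_0,\dots,z_N$. Since $M=P-\lambda UP$,

$$z_i=r\lambda^iU^iP-\iota\Bigl(\sum_{l<i}\ell_l\Bigr)b+(z_0-p_0),\qquad\|z_0-p_0\|\le D. \tag{11}$$

Define

$$f_1(x)=\sum_{j=0}^{N+J}\alpha^j\bigl(\langle e_j,x\rangle-\kappa r\bigr)_+,\qquad f_2=f_1+\sum_{i<N}\phi_0^{(i)},$$

where $\phi_0^{(i)}$ belongs to tower $i$. The function $f_2$ is $\Gamma$-Lipschitz for $\Gamma=\|V\|+N(2+\Gamma_1)$. We now fix the moderate scale $r=2(D+\Gamma+1)/\mu$.

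We restrict the ambient space to the span of $e_0,\dots,e_{N+J}$, $P$, the $\xi_i$ and the private spaces. Its dimension is $O(Nn+J)=O(\log^5Z)$.

#### Step 5. The whole path is a route for $f_2$

Every segment has direction $-u$, where $u$ is a non-negative combination of $b$ and vectors $\Delta_l$. This includes the drift segments, because $u_i$ is a positive multiple of $w_n^{(i)}$. Hence **every $\zeta_l$ of every tower is non-increasing along the whole path**.

From a tower's starting point onward, and on the connector preceding it, we therefore have throughout the tube

$$\phi_{l+1}\le6a_{l+1}+\Gamma_1\le a_l/2\qquad(0\le l<n).$$

At earlier points, the displacement from $p$ modulo $b$ is at most $ND_1+1$, so $\phi_1\le a_0/2$ still holds. The table thus applies to level 0 everywhere in the tube, and to the other levels wherever we use it below.

In the tube of the collection path, each coordinate is within $D+1<\mu r$ of its initial value. Hence $\nabla f_1=V'$ there.

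**Tower segments.** During tower $i$, its level 0 is open, since $|\zeta_0|\le D_1+1<a_0$. Level 0 is spent in earlier towers and waiting in later ones. Therefore

$$\partial f_2=w_0+\partial\phi_1.$$

For $l\ge1$, the quantity $\zeta_l$ starts at $3a_l$, and segments of lower level do not change it. Its own inward and outward segments each lower it by $3a_l$. Since $\|\Delta_l\|$ increases with $l$, all deeper segments together lower it by at most

$$\tfrac92\sum_{l'>l}a_{l'}<a_l/4.$$

Passing from the path to its tube changes $\zeta_l$ by at most $a_l/20$. There are two cases.

- **Inward segment $l$.** Levels below $l$ are open, $\zeta_l>-a_l$, and level $l+1$ is waiting if it exists. With $\Delta_{n+1}=0$, all subgradients lie in $\operatorname{conv}\{w_{l-1}+2\Delta_l,\ w_l+2\Delta_{l+1}\}$. Near the first vertex, level $l$ is waiting and the gradient is $w_{l-1}+2\Delta_l$.
- **Outward segment $l$.** Levels below $l$ are open, $\zeta_l<a_l$, and level $l+1$ is spent if it exists. All subgradients lie in $\operatorname{conv}\{w_l,w_{l-1}\}$. Near the first vertex, level $l$ is open and the gradient is $w_l$.

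In each case, the two vectors make an angle of at most $5\nu\le\arccos c$. This proves (R1) and (R2).

The first vertex of outward segment $n$ has gradient $w_n$, a positive multiple of $u_i$. It therefore also supplies (R2) for drift segment $i$.

**Connectors.** On the connector leading to tower $i$, the preceding tower, if any, has level 1 spent and contributes a non-negative multiple of $b$. Tower $i$ has $\zeta_0>-a_0$ and level 1 waiting, so it contributes a vector in $\operatorname{conv}\{2b,\ b+2\Delta_1\}$. All other towers have level 0 spent or waiting.

Every subgradient thus has the form $sb+2\vartheta\Delta_1$, with $s\ge\|w_0\|$ and $\vartheta\in[0,1]$. Its angle with $b$ is at most $2\nu$. On the last connector, and near $p_0$, every subgradient is a positive multiple of $b$. This proves (R1) and (R2).

All subgradients in the tube of the collection path have norm at least 1, since their $b$-component is at least $\|V'\|$.

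**Drift segments.** Here every level 0 is spent, so $\partial f_2=\partial f_1$. Consider the tube of drift segment $i$ and use (11).

Coordinates $j<i$ are at most $D+1<\kappa r$. For $i<j\le i+J$, the leading term of (11) is at least $r\lambda^{-J}$ at both endpoints. The multiple of $b$ lowers this coordinate by at most

$$\iota\,\alpha^j\sum_{l\le i}\ell_l=O(\iota r\delta^{-3/2})=O(\sqrt\delta)\,r\lambda^{-J}.$$

The remaining error is at most $D+1<r\lambda^{-J}/10$. These coordinates therefore exceed $\kappa r$.

It follows that a subgradient has entry $0$ for $j<i$, entry $\alpha^j$ for $i<j\le i+J$, and entries in $[0,\alpha^j]$ otherwise. Its distance from $\alpha^iU^iV$ is at most

$$\alpha^i(1+\alpha^J\|V\|)=O(\sqrt\delta)\,\alpha^i\|V\|.$$

By (8), its cosine with $u_i$ is at least $c+\delta^{1/3}-O(\sqrt\delta)\ge c$. This proves (R1).

The subgradient norms lie in $[\frac12\alpha^i\|V\|,\ \alpha^i\|V\|]$. As $\|V\|^2=\Theta(1/\delta)$ is large,

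$$f_2(z_i)-f_2(z_{i+1})\ge4r(\alpha\lambda)^i. \tag{12}$$

#### Step 6. The schedule and the final error

Choose $x_*=-K_0b$, with $K_0$ moderate and large enough that $f_2(x_*)=0$. Such a choice exists: $f_1$ vanishes on this ray, each $\phi_1$ is constant and moderate along it, and each $\zeta_0$ decreases at unit rate.

The distance $R_0=\|p_0-x_*\|$ is moderate. Throughout the tube of the path, $\|x-x_*\|\le K_1\lambda^N$ for a moderate $K_1\ge1$.

Consider the route that ends at $z_{N-2}$. Its number $K$ of segments is moderate, and so is $\Lambda=2(K+1)\Gamma$. For this route, the bound of Lemma 2 is at most

$$K+\Lambda D+C\Lambda r\sum_{i<N}(\lambda/\alpha)^i\le K_2e^{\delta N},$$

where $K_2=\delta^{-C}$ can be chosen independently of $N$. Fix

$$N=\lfloor\delta^{-1}\log(Z/K_2)\rfloor.$$

This lies in the required range, and $e^{\delta N}\le Z/K_2\le S$. Since $Z^{\delta^{1/3}}=e$, we also have

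$$\lambda^{2N}=e^{(1-\bar c)\delta N}\ge\frac{Z^{1-c}}{2eK_2}. \tag{13}$$

Define

$$\sigma=\frac{\lambda^N}{2K_1S},\qquad f(x)=\max\bigl\{f_2(x)-f_2(z_{N-1}),\ \sigma\|x-x_*\|\bigr\}.$$

Since $\sigma\le1$, this function is $\Gamma$-Lipschitz. Its unique minimizer is $x_*$, with $f(x_*)=0$. We check which term of the maximum is active.

- **In the tube up to $z_{N-2}$.** The function $f_2$ decreases along the path. By (12) and $r\ge\Gamma\ge\|V\|$, the first term is at least $r(\alpha\lambda)^N$. The second is at most $\lambda^{2N}/(2S)\le(\alpha\lambda)^N/2$. Thus the path up to $z_{N-2}$ is also a route for $f$, with the same subgradients.
- **Within distance 1 of $z_N$.** By (12), the first term is negative. Thus $f=\sigma\|x-x_*\|$ there.

Let $F$ be the Moreau envelope of $f$ from Lemma 2. Then $\|\nabla F(z_N)\|\le\sigma$.

Lemma 2 takes the model to within $1/2$ of $z_{N-2}$ in $t_1$ updates, with $\gamma Lt_1\le Z$. Hence $t_1\le W$. Assign each of these updates its own honest worker. All their delays are less than $W$.

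Since $Z>1\ge k\gamma L$, we have $k<W\le m$. In every remaining round, let $k$ workers pull at the refresh and deliver during that round. Their gradients equal the validation gradient and are accepted. Each such round, including a final partial one, is a gradient step of size at most $1/\Lambda$. These step sizes sum to at most $S/\Lambda$.

A gradient step of size at most $1/\Lambda$ on a convex $\Lambda$-smooth function is a nonexpansive map. Applying this to a point and its image shows that the step does not increase the gradient norm. Comparing our run with the same steps started at $z_N$ therefore gives

$$\|x_T-z_N\|\le\|x_{t_1}-z_N\|+\frac{S\sigma}\Lambda=O(r\lambda^N\delta^{-1/2}).$$

The vector $b$ vanishes on coordinates $j\ge N$. Projecting (11) onto those coordinates gives

$$\|z_N-x_*\|\ge r\lambda^N\|P\|-D=\Omega(r\lambda^N\delta^{-3/2}).$$

Consequently, $\|x_T-x_*\|\ge\lambda^N$. Since $f\ge\sigma\|\cdot-x_*\|$,

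$$F(x_T)\ge\sigma\|x_T-x_*\|-\frac{\sigma^2}{2\Lambda}\ge\frac{\lambda^{2N}}{4K_1S}.$$

Finally, rescale to

$$\widetilde F(y)=\frac{LR^2}{\Lambda R_0^2}F\Bigl(\frac{R_0y}R\Bigr).$$

This function is $L$-smooth, and the initial distance is $R$. Zeno++ on $\widetilde F$ with learning rate $\gamma$ follows the rescaled run above. Both bounds of Theorem 2 now follow from (13), because $\Lambda$, $R_0$, $K_1$ and $K_2$ are all at most $\log^CZ$. ∎
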